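\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,bm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\D}{\bm{\Delta}}
\newcommand{\cur}{{\langle n\rangle}}

\title{A Short Convergence Proof for Tabular Source Learning\\
with a Fixed Source Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Pitis's convergence theorem for source
learning. The theorem says that the value estimates converge to the true values
with probability 1, provided that the state space is finite, the learning rates
satisfy the Robbins--Monro conditions at every state, the rewards have bounded
variance, and a fixed model of the source map is accurate enough in a weighted
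maximum norm. The original proof appeals to a general theorem on asynchronous
stochastic approximation. The proof here uses one scalar inequality, applied to
the error divided by its running maximum, and cites only the convergence of
supermartingales that are bounded below. It needs no separate proof of
boundedness, no auxiliary noise process and no induction over shrinking boxes.
Finally, it is shown that accuracy may instead be measured in the column-sum or
Frobenius norm, but not in the spectral norm.
\end{abstract}

\section{Introduction}

Suppose we tune a guitar by ear, one string at a time. Each turn of a peg flexes
the neck and disturbs the other strings. Our ear makes mistakes, and the worse
the instrument sounds, the larger they are. We may also attend to some strings
far more often than others. It is not obvious that the guitar will end up in
tune, or even that matters will not get steadily worse.

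Source learning \citep{pitis2018} raises the same three concerns. It is a form
of temporal difference (TD) learning in which the error observed at one state
changes the values of the states that may lead to it. The noise in that error
grows with the current estimates, and different states may be updated at
unrelated rates. Pitis proved that the method converges all the same, for a
finite state space, Robbins--Monro learning rates, rewards of bounded variance
and a sufficiently accurate fixed model.

That proof changes coordinates and then invokes Theorem 1 of
\citet{jaakkola1994}, which deals with all three concerns. The standard proofs of
such results have several stages. They show that an auxiliary noise process
vanishes, use a rescaling argument to control the size of the iterates, and
confine the error to smaller and smaller boxes by induction.

This paper replaces those stages with one inequality. We divide the error by the
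largest norm it has had so far, and track the squared distance from a single
coordinate to a fixed interval. The inequality shows that the limit superior $L$
of the norm of the scaled error satisfies $L\le\kappa L$ for some $\kappa<1$.
Since $L\le 1$ by construction, $L=0$, and this gives boundedness and convergence
together. We describe the setting and earlier proofs
(Section~\ref{sec:setting}), prove the theorem (Section~\ref{sec:convergence}),
and then examine the choice of norm in its hypothesis (Section~\ref{sec:norm}).

Like the original theorem, ours concerns the tabular setting with a model that
does not change during learning. The contribution is the proof.

\section{Source Learning}\label{sec:setting}

Take a finite Markov Reward Process (MRP) with states $s_i$, transition matrix
$\mb P$, vector of expected rewards $\mb r$ and discount factor
$\gamma\in[0,1)$. Its \emph{source map} and its value vector are
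\begin{equation}
\mb S=(\mb I-\gamma\mb P)^{-1},\qquad \mb v=\mb S\mb r .
\end{equation}
The learner has a fixed model $\mb S_0$ of $\mb S$. The column
$[\mb S_0]_{\cdot j}$ serves as the \emph{source trace} of $s_j$.

Let $\F_n$ be the history up to time $n$. It determines the estimate $\mb v_n$,
the index $\cur$ of the current state and the learning rate $\alpha_n\ge0$. We
write $\E_n$ and $\Var_n$ for the mean and variance given $\F_n$. The learner
then observes a reward $R_n$ and a successor $s'_n$, both of which enter
$\F_{n+1}$. Given $\F_n$, the reward has mean $[\mb r]_\cur$ and the successor is
distributed according to row $\cur$ of $\mb P$. Along a trajectory
$s'_n=s_{\langle n+1\rangle}$, but we will not need this. The TD error is
\begin{equation}
\delta_n=R_n+\gamma v_n(s'_n)-v_n(s_\cur).
\end{equation}

We use a weighted maximum norm $\|\mb y\|=\max_i|[\mb y]_i|/w_i$, with positive
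weights $w_i$, and the matrix norm it induces. \citet{pitis2018} leaves the norm
unnamed; this is the kind required by the theorem invoked there. Scaling all the
weights does not change the matrix norm, so we take $w_i\le1$. Every entry of
$\mb y$ is then at most $\|\mb y\|$ in absolute value.

\subsection{Related Work---Rescaling and Supermartingales}

The closest arguments are those of \citet{jaakkola1994} and
\citet{tsitsiklis1994}. Jaakkola et al.\ split the error into a noise part and a
contracting part. They treat the first by the theorem of \citet{dvoretzky1956}
and the second by a sequence of shrinking bounds, and they use a lemma on
rescaled processes to reduce to bounded iterates (see also
\citealp{szepesvari1999}). Tsitsiklis first proves a lemma on averaged noise. He
uses it once to prove boundedness, dividing the noise by a step function that
follows the running maximum of the iterates, and again to prove convergence by
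induction over boxes. A textbook account is in Chapter 4 of
\citet{bertsekas1996}.

Later elementary treatments have different hypotheses. \citet{regehr2021} prove
the convergence of Q-learning through the action-replay process. They rely on a
deterministic bound on the iterates, which is not available here. Smooth
Lyapunov functions \citep{chen2020,zhang2025,nguyen2026} and noise averaging
\citep{chandak2026} give a drift inequality for the whole error vector. These
works use a learning rate common to all coordinates and, where updates are
asynchronous, assume ergodic or independent sampling. The theorem below assumes
no relation between the rates at which different states learn.

Each of our ingredients has a precedent. The change of coordinates is Pitis's.
Scaling the error down whenever it becomes large is the idea of Jaakkola et al.\
and of Tsitsiklis. Measuring only the excess of an error over a threshold is
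familiar from proofs of Dvoretzky's theorem \citep{derman1959}, and
\citet{nguyen2026} use it for the norm of the error, with countably many
thresholds tending to zero. The stopped supermartingale is that of
\citet{robbins1971}; we include its short analysis. What we add is the
observation that, if the threshold is applied to \emph{each coordinate of the
scaled error}, one convexity inequality handles the noise and the contraction at
once. We have not seen this arrangement elsewhere.

\section{Convergence}\label{sec:convergence}

Why should the iterates stay bounded at all? For tabular TD(0) with bounded
rewards and $\alpha_n\le1$, no update leaves a sufficiently large box. Source
learning lacks this property, even with $\mb S_0=\mb S$ and even in Pitis's
coordinates $\D_n=\mb S_0^{-1}(\mb v_n-\mb v)$. Take two states, zero rewards,
$\gamma=2/3$, and probability $1/8$ of changing state. If $\D_0=[u,-u]^T$, then
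$\mb v_0=[2u,-2u]^T$. A move from the first state to the second gives
$\delta_0=-10u/3$, and with $\alpha_0=1$ we get $\D_1=[-7u/3,-u]^T$. An error of
any size can more than double in one step. We therefore measure the error
relative to its own past.

\medskip
\noindent\textbf{Theorem} \citep{pitis2018}\textbf{.} From any $\mb v_0$, the
iterates
\begin{equation}\label{eq:update}
\mb v_{n+1}=\mb v_n+\alpha_n\delta_n[\mb S_0]_{\cdot\cur}
\end{equation}
tend to $\mb v$ with probability 1, provided that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item there are finitely many states,
\item with probability 1, $\sum_{n:\cur=i}\alpha_n=\infty$ and
      $\sum_{n:\cur=i}\alpha_n^2<\infty$ for every $i$,
\item $\Var_n\{R_n\}\le\sigma^2$ for all $n$ and some constant $\sigma\ge0$, and
\item $\|\mb I-\mb S^{-1}\mb S_0\|\le\kappa$ for some $\kappa<1$.
\end{enumerate}
The original statement is the case $\kappa=\gamma$.

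\medskip
\noindent\textbf{Proof.} Put $\mb M=\mb I-\mb S^{-1}\mb S_0$. If
$\mb S_0\mb y=\mb 0$, then $\mb M\mb y=\mb y$, and (d) forces $\mb y=\mb 0$. So
$\mb S_0$ is invertible, and we may define
\[
\D_n=\mb S_0^{-1}(\mb v_n-\mb v),\qquad
m_n=\max\{1,\|\D_0\|,\dots,\|\D_n\|\},\qquad
\mb x_n=\D_n/m_n .
\]
Let $L=\limsup_n\|\mb x_n\|$, which is at most 1. It suffices to prove that
$L=0$. Indeed, $m_n>m_{n-1}$ only when $\|\mb x_n\|=1$. So if $L=0$, then $m_n$
is eventually constant and $\mb v_n-\mb v=m_n\mb S_0\mb x_n\to\mb 0$.

Equation~\ref{eq:update} adds $\alpha_n\delta_n$ to coordinate $\cur$ of $\D_n$
and leaves the others alone. The mean $\E_n\{\delta_n\}$ is coordinate $\cur$ of
$\mb r+\gamma\mb P\mb v_n-\mb v_n=\mb S^{-1}(\mb v-\mb v_n)=\mb M\D_n-\D_n$. The
conditional standard deviation of $\delta_n$ is at most
$\sigma+\|\mb v_n\|\le\sigma+\|\mb v\|+\|\mb S_0\|m_n$. With
$C=1+\sigma+\|\mb v\|+\|\mb S_0\|$, this gives
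\begin{equation}\label{eq:moments}
\E_n\{\delta_n/m_n\}=[\mb M\mb x_n-\mb x_n]_\cur,\qquad
\Var_n\{\delta_n/m_n\}\le C^2 .
\end{equation}

Fix a state index $i$ and a rational $c>0$. Let $a_n=\alpha_n$ if $\cur=i$, and
$a_n=0$ otherwise. Let $f(t)=\max\{|t|-cw_i,0\}^2$, the squared distance from $t$
to the interval $J=[-cw_i,cw_i]$, and let $Z_n=f([\mb x_n]_i)\in[0,1]$. We claim
that
\begin{equation}\label{eq:key}
\E_n\{Z_{n+1}\}\le(1-a_n)Z_n+b_n,\qquad\text{where}\quad
b_n=a_nf([\mb M\mb x_n]_i)+C^2a_n^2 .
\end{equation}
Where $a_n>1$, the right side is at least $1-a_n+a_n^2>1$, and the claim is
trivial. Where $a_n\le1$, consider $Y=[\mb x_n]_i+a_n\delta_n/m_n$. By
(\ref{eq:moments}), it has conditional mean
$\mu=(1-a_n)[\mb x_n]_i+a_n[\mb M\mb x_n]_i$ and conditional variance at most
$C^2a_n^2$. Let $q$ be the point of $J$ nearest to $\mu$. Since
$[\mb x_{n+1}]_i=(m_n/m_{n+1})Y$ lies between $0$ and $Y$, we have
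$Z_{n+1}\le f(Y)\le(Y-q)^2$. Hence
\[
\E_n\{Z_{n+1}\}\le(\mu-q)^2+\Var_n\{Y\}\le f(\mu)+C^2a_n^2,
\]
and (\ref{eq:key}) follows because $f$ is convex.

Now take a positive integer $K$, and stop the process
$U_n=Z_n+\sum_{k<n}(a_kZ_k-b_k)$ at the first $n$ for which
$\sum_{k\le n}b_k>K$. The stopped process is at least $-K$, and it is integrable
because $a_k^2\le b_k\le K$ before the stop. By (\ref{eq:key}) it is a
supermartingale. A supermartingale bounded below by a constant has a finite limit
with probability 1 \citep{doob1953}. As $K$ is arbitrary, $U_n$ has a finite
limit on almost every path with $\sum b_n<\infty$. On such a path
$\sum a_nZ_n<\infty$, so $Z_n$ also has a limit, which must be 0 because
$\sum a_n=\infty$. Thus, with probability 1,
\begin{equation}\label{eq:implication}
\textstyle\sum_n b_n<\infty\quad\Longrightarrow\quad Z_n\to0 .
\end{equation}

There are countably many pairs $(i,c)$, so almost every path satisfies (b) and
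satisfies (\ref{eq:implication}) for all of them. Fix such a path and any
rational $c>\kappa L$. By (d), $\|\mb M\mb x_n\|\le c$ for all large $n$. For
every $i$, therefore, $b_n=C^2a_n^2$ for all large $n$, so $\sum b_n<\infty$ and
$Z_n\to0$. As there are finitely many states, this says that $L\le c$. Letting
$c$ decrease to $\kappa L$ gives $L\le\kappa L$, and so $L=0$.
\hfill$\square$

\subsection{Relating the Proof to the General Theorem}

The linear form of the update was needed only to obtain (\ref{eq:moments}).
Consider any adapted process in finitely many coordinates with
\[
[\D_{n+1}]_i=(1-a_{n,i})[\D_n]_i+a_{n,i}[\mb F_n]_i ,
\]
where the rates $a_{n,i}\ge0$ are $\F_n$-measurable and, with probability 1,
$\sum_na_{n,i}=\infty$ and $\sum_na_{n,i}^2<\infty$. Suppose that
$\|\E_n\{\mb F_n\}\|\le\kappa\|\D_n\|$ and
$\Var_n\{[\mb F_n]_i\}\le B(1+\|\D_n\|)^2$ for constants $\kappa<1$ and $B$. In
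the proof, take $a_n=a_{n,i}$, $Y=[\D_{n+1}]_i/m_n$ and $C=1+2\sqrt B$, and write
$\E_n\{\mb F_n\}/m_n$ in place of $\mb M\mb x_n$. The same lines then show that
$\D_n\to\mb 0$ with probability 1. This is the case of Theorem 1 of
\citet{jaakkola1994} that the original proof cites.

The stages of the earlier arguments disappear for three reasons. The noise needs
no process of its own, since it costs only the term $C^2a_n^2$ in (\ref{eq:key}).
Boundedness needs no argument of its own, since an increase in $m_n$ moves every
coordinate toward 0 and so cannot increase $f$. And no induction is needed, since
(\ref{eq:implication}) holds for all rational thresholds at once, which lets us
choose the threshold after seeing the whole path.

\subsection{The Choice of Norm}\label{sec:norm}

Since the original statement does not name its norm, one may ask about other
readings of (d). The theorem also holds for the maximum column-sum norm and the
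Frobenius norm. Suppose that $\mb M$ has norm less than 1 in either sense, and
let $\mb N$ be the matrix of absolute values of its entries. Both norms are
submultiplicative and take the same value on $\mb N$ as on $\mb M$. So
$\mb w=\sum_{k\ge0}\mb N^k\mb 1$ converges, has entries at least 1, and satisfies
$\mb N\mb w=\mb w-\mb 1$. With these weights,
$\|\mb M\|=\max_i[\mb N\mb w]_i/w_i<1$, which is (d). The role of $\mb N$ in
asynchronous iteration goes back to \citet{chazan1969}.

For the spectral norm the statement is false, even with $\kappa=\gamma$. Take the
deterministic cycle on three states, with zero rewards and $\gamma=0.97$. Let
$\mb S_0=\mb S(\mb I-\mb M)$, where
\[
\mb M=\frac59\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},
\qquad \|\mb M\|_2=\frac{5\sqrt3}{9}<\gamma .
\]
Then $\mb S_0$ is invertible, and $\delta_n=[\mb M\D_n-\D_n]_\cur$ exactly.
Divide time into phases $k=1,2,\dots$, where phase $k$ consists of $k^2$ laps of
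the cycle. During phase $k$, use the learning rate $1-19^{-1/k^2}$ at the state
with index $i\equiv k\pmod 3$, and the rate 0 elsewhere. The rates in this phase
sum to at least $18/19$, and their squares sum to at most $(\ln19)^2/k^2$, so (b)
holds.

Because $\mb M$ has zero diagonal, the phase replaces $[\D]_i$ by
$\frac1{19}[\D]_i+\frac{18}{19}[\mb M\D]_i$. This equals $-[\D]_i$ whenever
$[\mb M\D]_i=-\frac{10}9[\D]_i$. Starting from $\D_0=[1,-1,1]^T$, the first three
phases therefore give
\[
[1,-1,1]^T\;\to\;[-1,-1,1]^T\;\to\;[-1,1,1]^T\;\to\;[-1,1,-1]^T=-\D_0 .
\]
By linearity the error changes sign every three phases, and $\mb v_n$ does not
converge.

\section{Conclusion}

We have proved that tabular source learning converges under conditions (a)--(d),
using inequality (\ref{eq:key}) and supermartingale convergence. The proof allows
unbounded rewards of bounded variance and learning rates that depend on the
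history. It also proves the stochastic approximation result on which the original
argument rests.

Two limitations remain. The argument gives no rate of convergence. It also uses
the same coordinates throughout, so it does not settle the conjecture of
\citet{pitis2018} that convergence persists when $\mb S_0$ changes by
sufficiently small amounts during learning.

\end{document}
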